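# Converse Theorems for More Capable and Less Noisy Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe showed that the private and quantum capacities coincide for more capable channels, and that both are single letter for less noisy channels. We prove converses for every class of finite-dimensional channels that is closed under tensor products and under restriction of the input to a subspace. On such a class, the two capacities coincide if and only if all members are more capable or all have zero private capacity. Either capacity is additive on the class if and only if all members are less noisy or that capacity vanishes throughout. Otherwise additivity fails by unbounded amounts, and no fixed block length gives the capacity within an additive constant. In particular, two PPT channels of arbitrarily small private capacity can have arbitrarily large joint private capacity.

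## I. Introduction

The quantum capacity $Q$ and the private capacity $C_p$ of a noisy channel are given by limits over arbitrarily many channel uses [1]. Neither capacity is additive [2, 3], no fixed number of uses suffices to evaluate them [4], and $C_p$ can be positive when $Q$ is zero [5]. For degradable channels all these difficulties disappear [6]. One would like to know which property of a channel is responsible.

Watanabe [7] proposed an answer in terms of the complementary channel. A channel is *more capable* if its complement has zero quantum capacity, and *less noisy* if its complement has zero private capacity. He proved that $C_p=Q$ in the first case, and that both equal the single letter coherent information in the second. Hirche and Leditzky gave quantitative versions [8]. Zhu and Wang recently showed that less noisy channels need not be degradable, and that a product of two of them need not be less noisy [9]; see also [10].

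For a single channel, being less noisy is not necessary for a single letter formula. Other sufficient conditions are known [11], and $Q$ is single letter for all channels of sufficiently low noise [12]. However, the structural classes of the theory have a further property. The degradable, conjugate degradable, antidegradable and positive partial transpose (PPT) channels are each preserved by block coding, that is, by taking tensor products and restricting the input to a code subspace.

In this paper, we show that for classes with this property Watanabe's conditions are necessary as well as sufficient, apart from the case of zero capacity. The earlier counterexamples [2–4, 9, 12] concern particular channels. Ours are built from an *arbitrary* channel of positive capacity that violates the relevant condition, using only isometric encodings. Since the capacities themselves turn out to be nonadditive, every additive formula is excluded, not only the usual ones.

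The proof has two parts. First, we show that if one output party can receive private bits and the other can receive qubits, then isometric codes can imitate noisy encoders, uniformly in the block length. This uses the shield systems of private states [5], a chain rule argument in the style of Brandão and Harrow [13], and the telescoping method of Leung and Smith [14].

Second, we construct nonadditive wire-tap channels from the resources that the given channel provides. It is known that conditioning on a quantum system can violate classical entropy inequalities [15], and that private communication can be nonadditive without entangled inputs [16]. We need such a violation from the outputs of every channel that is not entanglement breaking.

Section II fixes notation and recalls known results. Section III states the theorems, Section IV proves them, and Section V concludes.

## II. Preliminaries

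All systems are finite dimensional, logarithms are to base 2, and $h$ is the binary entropy. A *wire-tap channel* $\mathcal W$ is a trace preserving completely positive (TPCP) map from $A$ to $B\otimes E$, where Bob receives $B$ and Eve receives $E$. Its marginals are $\mathcal W_B$ and $\mathcal W_E$, and $\mathcal W^c$ is obtained by exchanging the parties. We identify a *quantum channel* $\mathcal N$ with the wire-tap channel given by its Stinespring isometry.

Let $f(\rho,\mathcal W)=H(\mathcal W_B(\rho))-H(\mathcal W_E(\rho))$, and define

$$Q^{(n)}(\mathcal W)=\frac1n\max_\rho f(\rho,\mathcal W^{\otimes n}),\qquad C_p^{(n)}(\mathcal W)=\frac1n\max_{\{p_u,\rho_u\}}\,[I(U;B^n)-I(U;E^n)].$$

The last bracket equals $f(\sum_u p_u\rho_u)-\sum_u p_uf(\rho_u)$. Let $Q$ and $C_p$ be the suprema over $n$, which are also the limits. For quantum channels these are the two capacities [1]. For other wire-tap channels, $Q$ is an auxiliary quantity and may be negative.

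For a TPCP encoder $\Lambda$, the wire-tap channel $\mathcal W\circ\Lambda$ gives the environment of $\Lambda$ to neither party. An encoder cannot increase $Q^{(n)}$ or $C_p^{(n)}$. If $\mathcal W$ has input $A\otimes S$, we write $\mathcal W_\sigma$ for $\rho_A\mapsto\mathcal W(\rho_A\otimes\sigma_S)$.

We use the following known results.

* **(W1)** If $\mathcal N$ is more capable, i.e., $Q(\mathcal N^c)=0$, then $C_p^{(n)}(\mathcal N)=Q^{(n)}(\mathcal N)$ for all $n$ [7]. In particular, $Q(\mathcal N)=0<C_p(\mathcal N)$ implies $Q(\mathcal N^c)>0$.
* **(W2)** If $\mathcal N$ is less noisy, i.e., $C_p(\mathcal N^c)=0$, then $f(\rho_{12},\mathcal N^{\otimes(k+l)})\le f(\rho_1,\mathcal N^{\otimes k})+f(\rho_2,\mathcal N^{\otimes l})$, and $C_p(\mathcal N)=Q(\mathcal N)=Q^{(1)}(\mathcal N)$ [7].
* **(H)** There is a PPT channel $\mathcal H$ with $Q(\mathcal H)=0<C_p(\mathcal H)$ [5].
* **(AF)** If $\|\rho-\sigma\|_1\le\epsilon$, then $|H(X|Y)_\rho-H(X|Y)_\sigma|\le C(1+\log|X|)\sqrt\epsilon$, where $C$ is an absolute constant [17].

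We also need a notion of approximation. For a state $\rho$ on $AWW'$, where $W,W'$ are arbitrary side systems, let $f_{\mathcal W}(\rho)=H(BW)-H(EW')$. For wire-tap channels with the same input, define

$$\operatorname{dist}(\mathcal W,\mathcal V)=\min_{c\in\mathbb R}\ \sup_{W,W',\rho}\ |f_{\mathcal W}(\rho)-f_{\mathcal V}(\rho)-c|.$$

This pseudo-distance depends only on the marginals, and it ignores outputs that are independent of everything else a party holds. It does not increase under a common encoder.

Replacing one tensor factor at a time shows that the errors and the constants $c$ add under tensor products. Hence $\operatorname{dist}(\mathcal W,\mathcal V)\le\epsilon$ implies, for all $n$,

$$|Q^{(n)}(\mathcal W)-Q^{(n)}(\mathcal V)-c|\le\epsilon,\qquad |C_p^{(n)}(\mathcal W)-C_p^{(n)}(\mathcal V)|\le2\epsilon.\tag{1}$$

For two quantum channels, a pure input shows that $|c|\le\epsilon$.

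## III. Main Statements

**Definition 1.** A *subchannel* of a quantum channel $\mathcal N$ is a channel $\mathcal N^{\otimes k}\circ J$, where $k\ge1$ and $J$ is an isometric encoder. The set of subchannels is denoted by $\langle\mathcal N\rangle$. A class of quantum channels is *closed* if it contains all tensor products and all subchannels of its members.

Thus $\langle\mathcal N\rangle$ is the smallest closed class containing $\mathcal N$.

**Theorem 1.** We have $C_p=Q$ on $\langle\mathcal N\rangle$ if and only if $\mathcal N$ is more capable or $C_p(\mathcal N)=0$. Otherwise, for every $\epsilon>0$, some $\mathcal L\in\langle\mathcal N\rangle$ has $Q(\mathcal L)\le\epsilon$ and $C_p(\mathcal L)\ge1/\epsilon$.

**Theorem 2.** The following are equivalent.

1. $\mathcal N$ is less noisy or $Q(\mathcal N)=0$.
2. $Q(\mathcal L\otimes\mathcal L')=Q(\mathcal L)+Q(\mathcal L')$ for all $\mathcal L,\mathcal L'\in\langle\mathcal N\rangle$.
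3. $Q=Q^{(1)}$ on $\langle\mathcal N\rangle$.
4. For some $n$, the difference $Q-Q^{(n)}$ is bounded on $\langle\mathcal N\rangle$.

If they fail, the violation of additivity is unbounded on $\langle\mathcal N\rangle$.

**Theorem 3.** Theorem 2 also holds with $Q$ and $Q^{(n)}$ replaced throughout by $C_p$ and $C_p^{(n)}$. Moreover, suppose that $C_p(\mathcal N)>0$ and $\mathcal N$ is not more capable. Then for every $\epsilon>0$ there are $\mathcal L,\mathcal L'\in\langle\mathcal N\rangle$ with

$$C_p(\mathcal L)\le\epsilon,\qquad C_p(\mathcal L')\le\epsilon,\qquad C_p(\mathcal L\otimes\mathcal L')\ge1/\epsilon.\tag{2}$$

The sufficiency statements follow from [7]; the necessity statements are our contribution. By (W1), every channel belongs to exactly one row of the following table. The entries describe $\langle\mathcal N\rangle$.

| Type of $\mathcal N$ | $C_p=Q$ | $Q$ additive | $C_p$ additive |
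|---|---|---|---|
| less noisy, or $C_p(\mathcal N)=0$ | yes | yes | yes |
| more capable but not less noisy | yes | no | no |
| $Q(\mathcal N)=0<C_p(\mathcal N)$ | no | yes | no |
| $Q(\mathcal N)>0$ and $Q(\mathcal N^c)>0$ | no | no | no |

**Corollary 1.** On a closed class, $C_p=Q$ if and only if all members are more capable or all have $C_p=0$. Either capacity is additive on the class if and only if it is single letter on the class, and this holds if and only if all members are less noisy or that capacity vanishes on the class.

**Corollary 2.** For every $\epsilon>0$, there are PPT channels satisfying Eq. (2). For every $n$, $C_p-C_p^{(n)}$ is unbounded on PPT channels. On channels with a PPT complement, which are all more capable, both $Q-Q^{(n)}$ and the violation of additivity of $Q$ are unbounded.

## IV. Proof of Theorems

### A. Channels that can be built from $\mathcal N$

Let $[\mathcal N]$ be the set of quantum channels that are limits, in $\operatorname{dist}$, of subchannels of $\mathcal N$. Let $[\mathcal N]^+$ be the set of wire-tap channels that are limits of channels $\mathcal N^{\otimes k}\circ\Lambda$ with arbitrary encoders $\Lambda$. Both sets are closed under tensor products. The first is closed under isometric encoders, and the second under all encoders.

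We use the following elementary channels, in every dimension.

* $\mathcal I_B$ gives the input to Bob, and $\mathcal I_E$ gives it to Eve.
* $\mathcal C$ is the isometry $|x\rangle\mapsto|x\rangle_B|x\rangle_E$, a public measurement.
* $\mathcal P$ measures the input in the standard basis, gives the outcome to Bob, and gives nothing to Eve.
* $\mathcal O$ gives nothing to either party.

Feeding a superposition into $\mathcal C$ produces a public random variable, on which an isometric encoder may condition. Both outputs are block diagonal in any data sent through $\mathcal C$. Hence $f$ is the average of its conditional values given those data.

**Proposition 1.**

(a) If $Q(\mathcal N)>0$, then $\mathcal I_B\in[\mathcal N]$. If $Q(\mathcal N^c)>0$, then $\mathcal I_E\in[\mathcal N]$. If both hold, then $[\mathcal N]$ contains every quantum channel.

(b) If neither $\mathcal N_B$ nor $\mathcal N_E$ is constant, then $\mathcal C\in[\mathcal N]$.

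*Proof.* (a) Take quantum codes of fixed dimension and vanishing error. Their encoders may be taken to be isometric [18]. Let $R$, containing $WW'$, purify the input $A$ of the resulting subchannel. Then $I(R;E)=I(R;A)-I(R;B)$ tends to zero uniformly, by decoding and (AF). Direct expansion gives

$$H(BW)-H(EW')-[H(AW)-H(W')]=I(W;E|B)+I(W';E)-I(R;E).$$

Each of the three information terms lies between $0$ and $I(R;E)=I(R;E|B)$. Thus $\mathcal I_B\in[\mathcal N]$, and the second claim is symmetric. Finally, a channel with isometry $V$ equals $(\mathcal I_B\otimes\mathcal I_E)\circ V$.

(b) Differences of orthogonal pure states span the traceless Hermitian operators. By analyticity, a generic orthogonal pair $\psi_0,\psi_1$ therefore has distinct outputs for both parties. Encode $|x\rangle$ as $\psi_1^{\otimes t}$ in block $x$ and $\psi_0^{\otimes t}$ in all other blocks.

For each party, the outputs of distinct codewords have fidelity exponentially small in $t$. By Uhlmann's theorem, the trace norm of Bob's output on $|x\rangle\langle x'|$ is the root fidelity of Eve's outputs on $x$ and $x'$, and vice versa. The output dimensions are $2^{O(t)}$. So by (AF), dephasing the input changes $H(BW)-H(EW')$ by $o(1)$.

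For a dephased input $X$,

$$H(BW)=H(XW)+H(B|X)-H(X|BW),\tag{3}$$

and likewise for Eve. The last term is $o(1)$ by Fano's inequality. Also $H(B|X)=H(E|X)$, because the codewords are pure. The difference is therefore $H(XW)-H(XW')+o(1)$, as required. ∎

The next proposition discards a system by a quantum one-time pad: Eve gets the encrypted system and Bob gets the key.

**Proposition 2.** Suppose that $C_p(\mathcal N)>0$ and $Q(\mathcal N^c)>0$.

(a) $[\mathcal N]^+$ contains $\mathcal P$, and hence every wire-tap channel whose output to Bob is classical.

(b) For every system $F$ and $\epsilon>0$, there are $\mathcal D\in[\mathcal N]$ with input $F\otimes S$ and a full rank state $\tau$ on $S$ such that $\operatorname{dist}(\mathcal D_\tau,\mathcal O)\le\epsilon$.

(c) If also $Q(\mathcal N)=0$, we may require that the output of $\mathcal D_\sigma$ satisfies $I(R;B)\le\epsilon$ for every state $\sigma$ on $S$ and every input $\rho_{RF}$.

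*Proof.* (a) A private code for one bit gives block inputs $\sigma_0,\sigma_1$ that Bob distinguishes with error at most $\delta^2$, and whose outputs for Eve are $\delta^2$-close. Let $T$ be Bob's test for the value 1, pulled back to the input.

Project $\sigma_0$ onto the spectral subspace $\{T\le\delta\}$ and $\sigma_1$ onto $\{T\ge1-\delta\}$, and normalize. By Markov's inequality and gentle measurement, each state moves by $O(\sqrt\delta)$. The supports are now orthogonal, and *every* state in either support is decoded with error at most $\delta$.

For $k$ in a fixed alphabet $K$, put $\sigma_1$ in block $k$ and $\sigma_0$ in the other $|K|-1$ blocks. These states have orthogonal supports and equal spectra. They can therefore be written as $J(|k\rangle\langle k|\otimes\tau')J^*$, with $J$ an isometry on $K\otimes S'$ and $\tau'$ of full rank. Let $\mathcal G$ be the subchannel defined by $J$. It has three properties.

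* Bob decodes $k$ with error at most $|K|\delta$, for every state of $S'$.
* Under $\mathcal G_{\tau'}$, Eve's states for different $k$ are $O(\sqrt\delta)$-close.
* Under $\mathcal G_{\tau'}$, the output entropies do not depend on $k$.

Dephase $K$ and apply Eq. (3) to $\mathcal G_{\tau'}$. As $\delta\to0$, Fano's inequality gives $H(K|BW)=o(1)$, and (AF) gives $H(K|EW')=H(K|W')+o(1)$. Hence

$$H(BW)-H(EW')=H(KW)-H(W')+\text{const}+o(1).$$

This proves $\mathcal P\in[\mathcal N]^+$. A wire-tap channel with classical $B$ is obtained by using it as an encoder for $\mathcal P\otimes\mathcal I_E$.

(b) Let $K$ index the $|F|^2$ Weyl operators $P_k$ on $F$. Put $S=K\otimes S'$ and $\tau=(I/|K|)\otimes\tau'$. The channel $\mathcal D$ applies $\sum_k|k\rangle\langle k|\otimes P_k$, sends $S$ through $\mathcal G$, and sends $F$ through $\mathcal I_E$.

In $\mathcal D_\tau$ the key is classical, so we may replace $\mathcal G_{\tau'}$ by $\mathcal P$ with error $o(1)$. Then Bob has a uniform key and Eve has a completely depolarized system. Both marginals are constant channels.

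(c) Let $k\ne k'$, and let $s,s'$ be unit vectors of $S'$. The number $\gamma=\|\mathcal G_B(|k,s\rangle\langle k',s'|)\|_1$ is the root fidelity of Eve's two outputs.

Take the uniform ensemble of these two pure inputs. Its Holevo quantities satisfy $\chi_B-\chi_E=f\le0$, because $Q(\mathcal N)=0$. By Fano's inequality and Uhlmann's theorem,

$$1-h(|K|\delta)\le\chi_B\le\chi_E\le h\Big(\frac{1-\gamma}2\Big).$$

Thus $\gamma\to0$ uniformly as $\delta\to0$.

Let $\sigma_{kk'}$ be the blocks of $\sigma$. The state of $RB$ is

$$\sum_{k,k'}\operatorname{Tr}_F[P_k\rho_{RF}P_{k'}^*]\otimes\mathcal G_B(|k\rangle\langle k'|\otimes\sigma_{kk'}).$$

The diagonal terms sum to a product state. Each other term has trace norm $o(1)$, by the singular value decomposition of $\sigma_{kk'}$. By data processing we may take $R$ to be a purifying system of dimension $|F|$, and (AF) gives the claim. ∎

### B. Removing a noisy encoder

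Proposition 2 discards correctly only if the sender puts $\tau$ into $S$. We now ensure that other inputs give almost no advantage, at any block length. The idea is to supply many registers $S$ and use one of them at random.

**Proposition 3.** Let $\mathcal M$ have input $A\otimes T$. Let $\sigma$ be a state on $UA^nT^n$, and let $\tau_1,\dots,\tau_n$ be states on $T$. Put

$$\epsilon_i=\|\sigma_{UA^nT_{\le i}}-\sigma_{UA^nT_{<i}}\otimes\tau_i\|_1 .$$

Replacing $\sigma$ by $\sigma_{UA^n}\otimes\tau_1\otimes\dots\otimes\tau_n$ changes each of $H(B^n)$, $H(E^n)$, $H(UB^n)$ and $H(UE^n)$ by at most $C_{\mathcal M}\sum_i\sqrt{\epsilon_i}$. The constant depends only on the output dimensions of $\mathcal M$.

*Proof.* Interpolate through the states $\sigma_{UA^nT_{\le i}}\otimes\tau_{i+1}\otimes\dots\otimes\tau_n$. The states with indices $i$ and $i-1$ are $\epsilon_i$-close, and their outputs agree after the $i$th output is traced out. Apply (AF) to the entropy of the $i$th output conditioned on the rest. ∎

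**Proposition 4.** Suppose that $Q(\mathcal N)>0$ and $C_p(\mathcal N^c)>0$. For every $\mathcal W\in[\mathcal N]^+$ and $\epsilon>0$, there are $\mathcal L\in\langle\mathcal N\rangle$ and an encoder $\Lambda$ such that

$$\operatorname{dist}(\mathcal L\circ\Lambda,\mathcal W)\le\epsilon,\qquad Q^{(n)}(\mathcal L)\le Q^{(n)}(\mathcal L\circ\Lambda)+\epsilon\quad\text{for all }n.$$

**Proposition 5.** Suppose that $Q(\mathcal N)=0<C_p(\mathcal N)$. Then the conclusion of Proposition 4 holds with $C_p^{(n)}$ in place of $Q^{(n)}$.

The two proofs begin in the same way. By Eq. (1), it suffices to treat $\mathcal W=\mathcal N^{\otimes k}\circ\Lambda_0$, to find $\mathcal L$ in $[\mathcal N]$, and to obtain errors $O(\epsilon)$.

Dilate $\Lambda_0$ to an isometry with environment $F$, and feed $F$ into the channel $\mathcal D$ of Proposition 2. For Proposition 4 we apply Proposition 2 with the parties exchanged. For Proposition 5 its hypothesis follows from (W1). We obtain $\mathcal M\in[\mathcal N]$, with input $A\otimes S$, such that

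$$\operatorname{dist}(\mathcal M_\tau,\mathcal W)\le\epsilon .$$

In both cases $\mathcal C\in[\mathcal N]$. Below, implied constants may depend on $\mathcal M$, but not on $m$ or $n$.

*Proof of Proposition 4.* Let $\tau_s$ be the eigenvalues of $\tau$, and let $\tau_{\min}$ be the smallest. The input of $\mathcal L$ consists of $A$, of $m+1$ copies of $S$, and of a sufficiently long register $V$ of qubits. The channel acts as follows.

1. One copy of $S$, chosen publicly and uniformly, is measured publicly in the eigenbasis of $\tau$. Let $s$ be the outcome.
2. A public integer $b$ with mean $(m-1)\log(\tau_s/\tau_{\min})$ is obtained by random rounding. The first $b$ qubits of $V$ go to Bob, and the others are measured publicly.
3. The remaining copies of $S$ are indexed by $\mathbb Z_m$. For a public uniform $j\in\mathbb Z_m$, the pair $AS_j$ enters $\mathcal M$. The other $m-1$ copies go to Bob.

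Padding unused ports with $|0\rangle$ shows that $\mathcal L$ is an isometric encoding of $\mathcal M\otimes\mathcal I_B\otimes\mathcal C$. Hence $\mathcal L\in[\mathcal N]$.

Consider $n$ uses with input $\sigma$. Let $J\in\mathbb Z_m^n$ collect the indices of step 3. Write $S_J$ for the selected copies and $S_{-J}$ for those sent to Bob. Let $Y$ collect the public data of steps 1 and 2, which are independent of $J$, and let $\sigma^Y$ be the conditional state. Subadditivity of Bob's entropy gives

$$f(\sigma,\mathcal L^{\otimes n})\le\mathbb E\Big[f(\sigma^Y_{A^nS_J},\mathcal M^{\otimes n})+H(\sigma^Y_{S_{-J}})+\sum_ib_i\Big].$$

Let $\bar\sigma_i$ be the average marginal of the $m+1$ copies in use $i$. Put $\Delta=\mathbb E\,D(\sigma^Y_{S_{-J}}\|\tau^{\otimes n(m-1)})$ and $c=-(m-1)\log\tau_{\min}$. Then

$$\mathbb E\,H(\sigma^Y_{S_{-J}})=-\Delta-(m-1)\sum_i\operatorname{Tr}\bar\sigma_i\log\tau,$$

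$$\mathbb E\sum_ib_i=nc+(m-1)\sum_i\operatorname{Tr}\bar\sigma_i\log\tau .$$

Therefore

$$f(\sigma,\mathcal L^{\otimes n})\le\mathbb E\,f(\sigma^Y_{A^nS_J},\mathcal M^{\otimes n})-\Delta+nc.\tag{4}$$

Let $\Lambda$ put $\tau$ in every copy of $S$ and the maximally mixed state in $V$. Then $f_{\mathcal L\circ\Lambda}=f_{\mathcal M_\tau}+c$. Since $|f(\cdot,\mathcal M^{\otimes n})|\le n\log|AS|$, Eq. (4) shows that an optimal $\sigma$ has $\Delta\le2n\log|AS|$.

The registers $S_{J+l}$, for $l=1,\dots,m-1$, partition $S_{-J}$. Here $l$ is added to every coordinate, so each $J+l$ is uniform. Subadditivity of conditional entropy gives

$$(m-1)\,\mathbb E\,D(\sigma^Y_{A^nS_J}\|\sigma^Y_{A^n}\otimes\tau^{\otimes n})\le\mathbb E\,I(A^n;S_{-J})_{\sigma^Y}+\Delta=O(n).$$

Write $T_i$ for the selected copy in use $i$. The divergence on the left equals $\sum_iD(\sigma^Y_{A^nT_{\le i}}\|\sigma^Y_{A^nT_{<i}}\otimes\tau)$. By Pinsker's inequality and concavity, the average error in Proposition 3 is $O(nm^{-1/4})$. Thus Eq. (4) yields

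$$Q^{(n)}(\mathcal L)\le Q^{(n)}(\mathcal M_\tau)+c+O(m^{-1/4})=Q^{(n)}(\mathcal L\circ\Lambda)+O(m^{-1/4}).$$

Take $m$ large. ∎

*Proof of Proposition 5.* Now the input of $\mathcal L$ is $A$ together with $m$ copies of $S$. For a public uniform $j$, the pair $AS_j$ enters $\mathcal M$, and the other copies go to Eve. Let $\Lambda$ put $\tau$ in every copy. Then $\operatorname{dist}(\mathcal L\circ\Lambda,\mathcal M_\tau)=0$.

Take an optimal ensemble for $n$ uses, with label $U$. Bob's information about $U$ is $O(n)$, and the private information is nonnegative. So the copies sent to Eve carry only $O(n)$ information about $U$.

In each use $i$, list the copies in a uniformly random order $l=0,\dots,m-1$, where $l=0$ is the selected copy $T_i$. All information quantities below are conditioned on these orders.

Fix an informationally complete measurement on $S$, and let $Y_{i,l}$ be its outcome on copy $l$ of use $i$. Write $Y^{<l}$ for all outcomes with second index in $\{1,\dots,l-1\}$. Write $Y_{<i,l}$ for $Y_{1,l},\dots,Y_{i-1,l}$, and put $R=UA^nT^n$.

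For $l\ge1$, exchanging positions $0$ and $l$ in use $i$ preserves the distribution of the orders. Using this twice, we obtain

$$\begin{aligned}
I(UA^nT_{<i};Y_{i,0}|Y^{<l})&=I(UA^nT_{<i};Y_{i,l}|Y^{<l})\\
&\le I(R;Y_{i,l}|Y^{<l}Y_{<i,l})+I(Y_{<i,l};Y_{i,l}|Y^{<l})\\
&=I(R;Y_{i,l}|Y^{<l}Y_{<i,l})+I(Y_{<i,l};Y_{i,0}|Y^{<l}).
\end{aligned}$$

Sum over $i$ and $l\ge1$. By the chain rule, the first terms add up to

$$I(R;Y^{<m})\le I(U;Y^{<m})+n\log|AS|=O(n).$$

For each $i$, the second terms add up to at most $I(Y^{<m};T_i)\le\log|S|$. So for some $l$, with $Y=Y^{<l}$,

$$\sum_iI(UA^nT_{<i};Y_{i,0}|Y)=O(n/m).\tag{5}$$

The measurement $\{M_y\}$ has a linear inverse: there are fixed operators $\Theta_y$ such that $X=\sum_y\operatorname{Tr}_T[M_yX]\otimes\Theta_y$ for every operator $X$ on $T$ and any other system. Measuring $T$ therefore reduces trace norms by at most a constant factor.

Hence Eq. (5), Pinsker's inequality and Proposition 3 let us replace $T^n$, conditionally on $Y$ and the orders, by an independent product state $\sigma_1\otimes\dots\otimes\sigma_n$. The average error in the output entropies is $O(nm^{-1/4})$.

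Eve can obtain $Y$, and giving it to Bob only helps him. So the private information is at most $I(U;B^n|Y)-I(U;E^n|Y)$, where $B,E$ are the outputs of $\mathcal M$. Up to $O(nm^{-1/4})$, this is an average of private informations of channels $\mathcal M_{\sigma_1}\otimes\dots\otimes\mathcal M_{\sigma_n}$.

In each such channel, the parties receive the outputs of $\mathcal W^{\otimes n}$ and those of $\mathcal D_{\sigma_1},\dots,\mathcal D_{\sigma_n}$. By Proposition 2(c) and the chain rule, the latter add at most $n\epsilon$ to Bob's information. They cannot decrease Eve's. Thus

$$C_p^{(n)}(\mathcal L)\le C_p^{(n)}(\mathcal W)+\epsilon+O(m^{-1/4}).$$

Eq. (1) and a large $m$ complete the proof. ∎

### C. Nonadditive wire-tap channels

In this subsection, assume that $C_p(\mathcal N)>0$ and $Q(\mathcal N^c)>0$. Choose input states $\sigma_k$, $k\in\mathbb Z_q$, that span the Hermitian operators, and put

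$$\omega_x=\frac1q\sum_k|x+k\rangle\langle x+k|\otimes\mathcal N_B(\sigma_k).$$

Let $\mathcal S$ be the wire-tap channel that measures $x$ and gives a copy of $\omega_x$ to each party. Its marginals are equal, so $Q(\mathcal S)=C_p(\mathcal S)=0$.

Moreover, $\mathcal S\in[\mathcal N]^+$. Indeed, the encoder draws a uniform $k$, and sends $x+k$ through $\mathcal P$, $\sigma_k$ through $\mathcal N$, and a fresh copy of $\omega_x$ through $\mathcal I_E$. Eve's output from $\mathcal N$ is then independent of everything else she holds.

For $v\in\mathbb R^q$, let $\omega(v)=q^{-1}\sum_xv_x\omega_x$. We work on the support of $\omega(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Let $\Sigma$ be the probability simplex in $\mathbb R^q$. The subscripts $\pm$ denote positive and negative parts.

**Proposition 6.** There is no probability measure $\mu$ on $\Sigma$ such that $\operatorname{Tr}\omega(v)_+=\int\langle v,p\rangle_+\,d\mu(p)$ for all $v$.

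*Proof.* Suppose that $\mu$ exists, and let $\omega(v)$ be singular. The function

$$t\mapsto\operatorname{Tr}\omega(v+t\mathbf 1)_+=\max_{0\le T\le I}\operatorname{Tr}T\,\omega(v+t\mathbf 1)$$

is not differentiable at $0$, because a maximizer may include or exclude the kernel of $\omega(v)$. It follows that $\mu(v^\perp)>0$.

Consider the linear subspaces that are minimal among those of positive measure. Any two of them meet in a null set, so there are countably many. Choose a point of $\Sigma$ in each, and call the resulting set $\Sigma_0$. Whenever $\omega(v)$ is singular, $v$ is orthogonal to a point of $\Sigma_0$.

Let $\hat\omega(v)=\omega(\mathbf 1)^{-1/2}\omega(v)\omega(\mathbf 1)^{-1/2}$. If $\lambda$ is one of its eigenvalues, then $\omega(v-\lambda\mathbf 1)$ is singular, so $\lambda=\langle v,p\rangle$ for some $p\in\Sigma_0$. Thus, for each $v$, the identity

$$\det(\lambda I-\hat\omega(v))=\prod_i(\lambda-\langle v,p_i\rangle)\quad\text{for all }\lambda$$

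holds for one of countably many tuples $(p_i)$. Countably many proper algebraic sets cannot cover $\mathbb R^q$, so one tuple works for all $v$.

The Motzkin–Taussky theorem [19] states that Hermitian matrices $X,X'$ commute if the eigenvalues of $sX+tX'$ can be listed as linear functions of $(s,t)$. Hence all $\hat\omega(v)$ commute.

Look at the block with classical index $0$, and put $\Gamma=\sum_k\mathcal N_B(\sigma_k)$. All operators $\Gamma^{-1/2}\mathcal N_B(\rho)\Gamma^{-1/2}$ are diagonal in one basis $\{e_i\}$. Therefore

$$\mathcal N_B(\rho)=\sum_i\alpha_i(\rho)\,\Gamma^{1/2}|e_i\rangle\langle e_i|\Gamma^{1/2}$$

with positive functionals $\alpha_i$. So $\mathcal N_B$ is entanglement breaking, hence antidegradable. This contradicts $C_p(\mathcal N)>0$. ∎

**Proposition 7.** There are wire-tap channels $\mathcal W$ and $\mathcal W'$, with classical inputs and outputs, such that

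$$C_p(\mathcal W)=0<C_p(\mathcal W\otimes\mathcal S),\qquad Q(\mathcal W')<0<Q(\mathcal W'\otimes\mathcal S).$$

*Proof.* Let $X$ be uniform on $\mathbb Z_q$, and let the system $W$ be in the state $\omega_X$. For $v\in(0,1)^q$, let $Y_v$ be a bit that equals 1 with probability $v_X$.

The function $\gamma\mapsto\operatorname{Tr}\omega(v-\gamma\mathbf 1)_+$ is convex. It vanishes for $\gamma\ge\max_xv_x$ and has slope $-1$ for $\gamma<\min_xv_x$. Its second derivative is thus a probability measure $\nu_v$ with compact support in $(0,1)$, and

$$\operatorname{Tr}\omega(\alpha\mathbf 1+\beta v)_+=\int(\alpha+\beta\ell)_+\,d\nu_v(\ell)\qquad(\alpha,\beta\in\mathbb R).\tag{6}$$

In particular, $\nu_{\alpha\mathbf 1+\beta v}$ is the image of $\nu_v$ under $\ell\mapsto\alpha+\beta\ell$.

Frenkel's formula [20] states that, for positive definite $\rho,\sigma$ and in natural units,

$$D(\rho\|\sigma)=\operatorname{Tr}(\rho-\sigma)+\int_{-\infty}^\infty\frac{\operatorname{Tr}((1-t)\rho+t\sigma)_-}{|t|(t-1)^2}\,dt .$$

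It holds for scalars too, so Eq. (6) gives $D(\omega(v)\|\omega(\mathbf 1))=\int\ell\log\ell\,d\nu_v$, and similarly for $\mathbf 1-v$. (Related measures for pairs of matrices are studied in [21].) Consequently

$$H(Y_v|W)=\int h\,d\nu_v.\tag{7}$$

Let $\phi=-h''$. We claim that there are finitely many vectors $v_j\in(0,1)^q$ and reals $a_j$ such that

$$\min_{p\in\Sigma}\sum_ja_j\phi(\langle v_j,p\rangle)>0>\sum_ja_j\int\phi\,d\nu_{v_j}.\tag{8}$$

Suppose not. Constants are available by taking $v=\mathbf 1/2$. So by separation, for each finite family of vectors $v$, some probability measure $\mu$ on $\Sigma$ satisfies $\int\phi(\langle v,p\rangle)\,d\mu=\int\phi\,d\nu_v$ on that family. By weak compactness, one $\mu$ works for all $v$.

Apply this to $\mathbf 1/3+\beta v$ and expand in $\beta$. Since $\phi(\ell)$ is proportional to $1/\ell+1/(1-\ell)$, none of its derivatives vanishes at $1/3$. Hence $\nu_v$ and the law of $\langle v,p\rangle$ have the same moments, and are equal. By Eq. (6), this contradicts Proposition 6. This proves Eq. (8).

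Put

$$\delta_t(\ell)=h(\ell)-\tfrac12h(\ell+t)-\tfrac12h(\ell-t)=\tfrac12t^2\phi(\ell)+O(t^4).$$

Fix $t>0$ so small that all $v_j\pm t\mathbf 1$ lie in $(0,1)^q$, that Eq. (8) holds with $\delta_t$ in place of $\phi$, and that $\sum_ja_j\phi(\langle v_j,p\rangle+ts)>0$ for all $p\in\Sigma$ and $|s|\le1$.

We use two facts about classical wire-tap channels. First, any linear combination of output entropies of classical channels equals $f$, up to a positive factor, for some such channel. To construct it, choose a term publicly, with probability proportional to the absolute value of its coefficient. Give that output to Bob if the coefficient is positive, and to Eve otherwise.

Second, $Q=Q^{(1)}$ and $C_p=C_p^{(1)}$ for these channels. This follows from the identity [22]

$$H(B^n)-H(E^n)=\sum_i\big[H(B_i|B_{<i}E_{>i})-H(E_i|B_{<i}E_{>i})\big]$$

and its version conditioned on $U$, because the conditioning variables are classical.

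Choose $\mathcal W'$ with input $x$ and with $f(p)$ a positive multiple of $-\sum_ja_j\delta_t(\langle v_j,p\rangle)$. Then $Q(\mathcal W')<0$. Now feed the same uniform $X$ into $\mathcal W'$ and $\mathcal S$. By Eq. (7), the value of $f$ is a positive multiple of

$$-\sum_ja_j\int\delta_t\,d\nu_{v_j}>0.\tag{9}$$

The channel $\mathcal W$ has input $(x,u)$ with $u=\pm1$. Let $Y_j$ be a bit that equals 1 with probability $(v_j)_x+tu$. If the input has $X$-marginal $p$ and $\mathbb E\,u=s$, then

$$\lambda H(X)+\sum_ja_jH(Y_j)=\lambda H(p)+\sum_ja_jh(\langle v_j,p\rangle+ts).$$

The second derivative in $s$ is negative and bounded away from zero. The other second derivatives of the last sum are bounded, and $H$ is strongly concave on $\Sigma$. So this function is concave for large $\lambda$. Choose $\mathcal W$ with $-f$ a positive multiple of it. Then $C_p(\mathcal W)=0$.

Finally, take a uniform message $U=\pm1$ independent of the uniform $X$. Feed $(X,U)$ into $\mathcal W$ and $X$ into $\mathcal S$. We have $I(U;XW)=0$, and Eq. (7) gives $I(U;Y_jW)=\int\delta_t\,d\nu_{v_j}$. The private information is therefore a positive multiple of the left side of Eq. (9). ∎

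### D. Wire-tap channels that need long blocks

We use random bases with a strong uncertainty relation, as in information locking [23]. We choose them so that GHZ correlations survive the measurement.

Let $\mathcal X$ and $\Theta$ be vector spaces over $\mathbb F_2$, with $d=|\mathcal X|$. For a map $g:\mathcal X\to\Theta$ and each $\theta\in\Theta$, define a basis

$$|\theta,z\rangle=d^{-1/2}\sum_x(-1)^{\theta\cdot g(x)+z\cdot x}|x\rangle\qquad(z\in\mathcal X).$$

Let $M_\theta(\rho)$ be the outcome distribution in this basis, and let $\pi$ be the uniform distribution.

**Proposition 8.** For fixed $\Theta$ and all large $d$, there is a map $g$ such that all states $\rho,\sigma$ satisfy

$$\mathbb E_\theta\,D\big(M_\theta(\rho)\,\big\|\,\tfrac12M_\theta(\sigma)+\tfrac12\pi\big)\le\frac2{|\Theta|}D(\rho\|\sigma)+\beta_d,\tag{10}$$

where $\theta$ is uniform and $\beta_d=3+5\log\log d$.

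*Proof.* Put $\kappa=(\log d)^5$. We first find $g$ such that

$$\sum_\theta\Pi_\theta\le2I\tag{11}$$

whenever each $\Pi_\theta$ projects onto at most $d/\kappa$ vectors of basis $\theta$. We use the chaining method of Rudelson and Vershynin [24].

Choose $g$ uniformly at random. For $\theta\ne\theta'$, the signs $\xi_x=(-1)^{(\theta+\theta')\cdot g(x)}$ are independent and uniform. Let $\Omega$ be the set of real unit vectors whose Hadamard transform has at most $d/\kappa$ nonzero entries. Then

$$\|\Pi_\theta\Pi_{\theta'}\|\le\sup_{v,w\in\Omega}\Big|\sum_x\xi_xv(x)w(x)\Big|.$$

By Cauchy–Schwarz, $\sqrt\kappa\,\Omega$ lies in the convex hull of the $2d$ functions $\pm(-1)^{z\cdot x}$. By Hoeffding's inequality, each point of this hull is within $\eta$, in the sup norm, of an average of $O(\eta^{-2}\log d)$ of them. On $\Omega$ we also have

$$\|vw-v'w'\|_2\le\|v-v'\|_\infty+\|w-w'\|_\infty .$$

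So the pointwise products $vw$ have Euclidean norm at most $\kappa^{-1/2}$, and their Euclidean covering numbers satisfy $\log N(r)=O(\kappa^{-1}r^{-2}\log^2d)$. Dudley's inequality, truncated at $r=1/d$, bounds the expected supremum by

$$O\Big(d^{-1/2}+\int_{1/d}^{\kappa^{-1/2}}\sqrt{\log N(r)}\,dr\Big)=O(\kappa^{-1/2}\log^2d)=o(1).$$

For large $d$, some $g$ therefore has $\|\Pi_\theta\Pi_{\theta'}\|\le1/|\Theta|$ for all $\theta\neq\theta'$ and all such projections. The block Gram matrix then has norm at most 2, which is Eq. (11).

Now write $p_\theta$ and $r_\theta$ for the two distributions in Eq. (10). Let $T_\theta=\{z:p_\theta(z)>2\kappa r_\theta(z)\}$. Since $r_\theta\ge1/(2d)$, we have $|T_\theta|\le d/\kappa$. Put

$$G_\theta=\sum_{z\in T_\theta}\frac{p_\theta(z)}{r_\theta(z)}|\theta,z\rangle\langle\theta,z|.$$

Then $\operatorname{Tr}\sigma G_\theta\le2$ and $D(p_\theta\|r_\theta)\le\log(2\kappa)+\operatorname{Tr}\rho\log(I+G_\theta)$.

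Hansen's inequality [25] gives $\log(I+CGC^*)\ge C\log(I+G)C^*$ for a contraction $C$ and $G\ge0$. Take $G=\bigoplus_\theta G_\theta$ on the direct sum of the supports. Let $C$ be the sum of the inclusions divided by $\sqrt2$, which is a contraction by Eq. (11). With $Z=I+\frac12\sum_\theta G_\theta$, we obtain

$$\tfrac12\sum_\theta\operatorname{Tr}\rho\log(I+G_\theta)\le\operatorname{Tr}\rho\log Z\le D(\rho\|\sigma)+\log\operatorname{Tr}\sigma Z .$$

The last step is the classical variational inequality, after measuring in the eigenbasis of $Z$. Since $\log\operatorname{Tr}\sigma Z\le\log(1+|\Theta|)\le|\Theta|$, Eq. (10) follows. ∎

**Proposition 9.** Fix $n$. The difference $C_p-C_p^{(n)}$ is unbounded on wire-tap channels whose output to Bob is classical. The difference $Q-Q^{(n)}$ is unbounded on those whose output to Eve is classical.

*Proof.* Fix $k$ such that $|\Theta|=2^{k-1}\ge2n4^n$, and let $d\to\infty$. Consider the states

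$$|\Phi_u\rangle=d^{-1/2}\sum_x(-1)^{u\cdot x}|x\rangle^{\otimes k}\qquad(u\in\mathcal X).$$

Their proper marginals are diagonal and independent of $u$. If all $k$ systems are measured in bases with $\sum_i\theta_i=0$, the outcomes satisfy $\sum_iz_i=u$. In both channels below, the choice of branch and the uniform $\theta$ are public.

*The first channel.* With probability $1/4$, Eve gets the input. Otherwise Bob gets the outcome $Z$ in basis $\theta$.

For an ensemble on one system, apply Eq. (10) with $\sigma$ the average state. This gives $I(U;Z|\theta)\le(2/|\Theta|)I(U;A)+\beta_d$. Apply this to each of $n$ systems, conditionally on the earlier outcomes and bases. The chain rule and data processing give

$$I(U;B^n)\le\frac{2n}{|\Theta|}I(U;A^n)+n\beta_d .$$

Eve gets all $n$ inputs with probability $4^{-n}$, so $I(U;E^n)\ge4^{-n}I(U;A^n)$. Hence $C_p^{(n)}\le\beta_d$.

On $k$ uses, send $\Phi_U$ with $U$ uniform. Eve's information is $4^{-k}\log d$. Bob learns $U$ with probability at least $2^{-k}/|\Theta|=2\cdot4^{-k}$. Hence $C_p\ge4^{-k}(\log d)/k$.

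*The second channel.* With probability $1/4$, Bob gets the input. With probability $1/4$, Eve gets the outcome $X$ in the standard basis. With probability $1/2$, Eve gets the outcome $Z$ in basis $\theta$.

Let $T_0,T_1,T_2$ be the sets of uses in these three branches. Let $\operatorname{Coh}(\rho)=D(\rho\|\operatorname{diag}\rho)=H(\operatorname{diag}\rho)-H(\rho)$. Since $T_0$ and $T_1$ have the same distribution, for $n$ uses we have

$$f(\rho)+\frac n2\log d=\mathbb E\big[|T_2|\log d-H(Z_{T_2}|X_{T_1})\big]-\mathbb E\operatorname{Coh}(\rho_{T_0}).\tag{12}$$

Expand the bracket by the chain rule. Let $\rho_i^y$ be the state of system $i$, given the outcomes $y$ on which its term is conditioned. A diagonal state has uniform outcomes in every basis $\theta$. So Eq. (10), with $\sigma=\operatorname{diag}\rho_i^y$, bounds this term by $(2/|\Theta|)\,\mathbb E_y\operatorname{Coh}(\rho_i^y)+\beta_d$.

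Let $\Delta_i$ dephase system $i$. Data processing gives

$$\mathbb E_y\operatorname{Coh}(\rho_i^y)\le D(\rho\|\Delta_i\rho)=H(\Delta_i\rho)-H(\rho)\le\operatorname{Coh}(\rho).$$

The last expectation in Eq. (12) is at least $4^{-n}\operatorname{Coh}(\rho)$. Thus $Q^{(n)}+\frac12\log d\le\beta_d$.

Now evaluate Eq. (12) for $k$ uses with input $\Phi_0$. The bracket is always nonnegative, and it is at least $\log d$ with probability at least $2\cdot4^{-k}$. The last expectation equals $4^{-k}\log d$. Hence $Q+\frac12\log d\ge4^{-k}(\log d)/k$.

For both channels the gap is at least $4^{-k}(\log d)/k-\beta_d$, which tends to infinity. ∎

### E. Proof of Theorem 1

If $Q$ or $C_p$ vanishes for $\mathcal N$, it vanishes for every subchannel, and the same holds for the complements. So sufficiency follows from (W1) and $0\le Q\le C_p$.

Conversely, suppose that $C_p(\mathcal N)>0$ and $Q(\mathcal N^c)>0$. If $Q(\mathcal N)=0$, take a large tensor power of $\mathcal N$. If $Q(\mathcal N)>0$, then $[\mathcal N]$ contains every tensor power of $\mathcal H$ by Proposition 1, and Eq. (1) gives the claim. ∎

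### F. Proof of Theorem 2

Condition 1 implies conditions 2–4, by (W2) or because $Q$ vanishes on $\langle\mathcal N\rangle$.

Suppose that condition 1 fails, so that $Q(\mathcal N)>0$ and $C_p(\mathcal N^c)>0$. Apply Propositions 2 and 7 to $\mathcal N^c$, and exchange the parties. We find that $[\mathcal N]^+$ contains every wire-tap channel whose output to Eve is classical. It also contains the symmetric channel $\mathcal S$ built from $\mathcal N_E$.

For any $\mathcal V,\mathcal V'\in[\mathcal N]^+$, Proposition 4 and Eq. (1) give $\mathcal L,\mathcal L'\in\langle\mathcal N\rangle$ and constants $c,c'$ such that, for all $n$,

$$|Q^{(n)}(\mathcal L)-Q^{(n)}(\mathcal V)-c|\le2\epsilon,\qquad|Q^{(n)}(\mathcal L')-Q^{(n)}(\mathcal V')-c'|\le2\epsilon .$$

Using the two encoders together gives

$$Q(\mathcal L\otimes\mathcal L')\ge Q(\mathcal V\otimes\mathcal V')+c+c'-2\epsilon .$$

The constants cancel both in the violation of additivity and in $Q-Q^{(n)}$.

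Take $\mathcal V=\mathcal W'^{\otimes k}$ and $\mathcal V'=\mathcal S^{\otimes k}$ from Proposition 7. Their violation of additivity grows linearly in $k$, so condition 2 fails by unbounded amounts. Taking $\mathcal V$ from Proposition 9 shows that conditions 3 and 4 fail. ∎

### G. Proof of Theorem 3

If $\mathcal N$ is less noisy, then $C_p^{(n)}=Q^{(n)}$ on $\langle\mathcal N\rangle$, and sufficiency follows from Theorem 2. If $C_p(\mathcal N)=0$, sufficiency is immediate.

Suppose that $C_p(\mathcal N)>0$ and $C_p(\mathcal N^c)>0$. There are three cases.

*Case $Q(\mathcal N^c)=0$.* By (W1), $C_p^{(n)}=Q^{(n)}$ on $\langle\mathcal N\rangle$, and $Q(\mathcal N)>0$. The claims follow from Theorem 2.

*Case $Q(\mathcal N)=0$.* By (W1) and Proposition 2, $[\mathcal N]^+$ contains every wire-tap channel whose output to Bob is classical. It also contains $\mathcal S$. For $\mathcal V,\mathcal V'\in[\mathcal N]^+$, Proposition 5 gives subchannels $\mathcal L,\mathcal L'$ whose values of $C_p^{(n)}$ are within $3\epsilon$ of those of $\mathcal V,\mathcal V'$ for all $n$, and

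$$C_p(\mathcal L\otimes\mathcal L')\ge C_p(\mathcal V\otimes\mathcal V')-4\epsilon .$$

The channels $\mathcal W^{\otimes k}$ and $\mathcal S^{\otimes k}$ of Proposition 7 give Eq. (2). Proposition 9 shows that $C_p-C_p^{(n)}$ is unbounded.

*Case $Q(\mathcal N)>0$ and $Q(\mathcal N^c)>0$.* By Proposition 1, $\langle\mathcal H\rangle\subset[\mathcal N]$. Apply the previous case to $\mathcal H$, and transfer its conclusions by Eq. (1).

A channel with $C_p(\mathcal N)>0$ that is not more capable falls in one of the last two cases, so Eq. (2) holds for it. ∎

### H. Proof of the corollaries

Suppose that a closed class contains one channel that is not less noisy, and one channel whose relevant capacity is positive. Their tensor product has both properties, so Theorem 2 or 3 applies to it.

Conversely, suppose that all members are less noisy. They are single letter by (W2). Any two members $\mathcal L,\mathcal L'$ are subchannels of the less noisy channel $\mathcal L\otimes\mathcal L'$, up to a fixed pure output. So additivity follows from the same theorems. The statement about $C_p=Q$ follows from Theorem 1 in the same way. This proves Corollary 1.

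Every subchannel of $\mathcal H$ is PPT, and $Q(\mathcal H^c)>0$ by (W1). Corollary 2 follows by applying Theorem 3 to $\mathcal H$ and Theorem 2 to $\mathcal H^c$. ∎

## V. Conclusion

For classes of channels preserved by block coding, and apart from the case of zero capacity, the more capable condition exactly characterizes equality of the private and quantum capacities. Likewise, the less noisy condition exactly characterizes their additivity and their single letter formulae. Any further family of single letter channels of positive capacity, such as the low-noise channels, must lose that property under some isometric code.

The theorems concern all subchannels of a channel together. They do not decide whether $C_p=Q$ for a given channel that is not more capable. Our subchannels also have very large input dimension, and it would be interesting to know how small they can be.

## References

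[1] S. Lloyd, Phys. Rev. A **55**, 1613 (1997); P. W. Shor, MSRI Workshop on Quantum Computation (2002); I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005); N. Cai, A. Winter, and R. W. Yeung, Probl. Inf. Transm. **40**, 318 (2004).

[2] G. Smith and J. Yard, Science **321**, 1812 (2008).

[3] K. Li, A. Winter, X. Zou, and G. Guo, Phys. Rev. Lett. **103**, 120501 (2009); G. Smith and J. A. Smolin, Phys. Rev. Lett. **103**, 120503 (2009).

[4] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García, and S. Strelchuk, Nat. Commun. **6**, 6739 (2015); D. Elkouss and S. Strelchuk, Phys. Rev. Lett. **115**, 040501 (2015).

[5] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005); K. Horodecki, Ł. Pankowski, M. Horodecki, and P. Horodecki, IEEE Trans. Inf. Theory **54**, 2621 (2008).

[6] I. Devetak and P. W. Shor, Commun. Math. Phys. **256**, 287 (2005); G. Smith, Phys. Rev. A **78**, 022306 (2008).

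[7] S. Watanabe, Phys. Rev. A **85**, 012326 (2012), arXiv:1110.5746.

[8] C. Hirche and F. Leditzky, *Bounding quantum capacities via partial orders and complementarity*, arXiv:2202.11688.

[9] C. Zhu and X. Wang, arXiv:2607.24693 and arXiv:2609.10520.

[10] C. Hirche, *Quantum estimation, channel orders, and private capacity*, arXiv:2610.03706.

[11] G. Smith and P. Wu, IEEE Trans. Inf. Theory **71**, 6134 (2025); S. Das, arXiv:2612.25093.

[12] S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith, and M. Tomamichel, arXiv:2612.22841; H. Mao and K. Fang, arXiv:2612.20522.

[13] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016).

[14] D. Leung and G. Smith, Commun. Math. Phys. **292**, 201 (2009).

[15] S. Beigi and A. Gohari, IEEE Trans. Inf. Theory **60**, 368 (2014).

[16] A. Tikku, M. Berta, and J. M. Renes, IEEE J. Sel. Areas Inf. Theory **1**, 526 (2020); *Private-capacity superactivation with fully separable discordant inputs*, arXiv:2612.15078.

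[17] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[18] H. Barnum, E. Knill, and M. A. Nielsen, IEEE Trans. Inf. Theory **46**, 1317 (2000).

[19] T. S. Motzkin and O. Taussky, Trans. Amer. Math. Soc. **73**, 108 (1952).

[20] P. E. Frenkel, Quantum **7**, 1102 (2023).

[21] O. Heinävaara, *Tracial joint spectral measures*, arXiv:2310.03227.

[22] I. Csiszár and J. Körner, IEEE Trans. Inf. Theory **24**, 339 (1978).

[23] P. Hayden, D. Leung, P. W. Shor, and A. Winter, Commun. Math. Phys. **250**, 371 (2004).

[24] M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. **61**, 1025 (2008).

[25] F. Hansen, Math. Ann. **246**, 249 (1980).
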